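# A Staircase in the Sample Complexity of Multi-Period Risk with Bounded Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multi-period problem of Yu and Nikolova. Given samples from $n$ arms with rewards in $[0,1]$, one must choose $\tau$ pulls whose total has value-at-risk, at level $\lambda\le 1/2$, within $\varepsilon$ of the optimum. For $\varepsilon<1$, no sample size suffices. For $1\le\varepsilon\le\tau/400$ and failure probability $\delta\le1/8$, we prove that the number of samples needed per arm is, up to absolute constants,
$$\left(\frac{\tau^2}{\varepsilon^2}+\frac{\tau}{\varepsilon}\,\lambda^{-1/(\lfloor\varepsilon\rfloor+1)}\right)\log\frac n\delta .$$
For $2\le\varepsilon\le\tau/400$, we also obtain matching bounds for the average value-at-risk. Finally, we consider policies that keep learning during the $\tau$ periods, as $\lambda\to0$ with the other parameters fixed and $\delta<1/(2n)$. If $n\ge\lfloor\varepsilon\rfloor+2$, the exponent of $1/\lambda$ for the value-at-risk is unchanged. With fewer arms and binary rewards it is strictly smaller, and we determine it exactly.

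## 1 Introduction

Risk-averse bandit problems arise when a decision-maker cares about bad outcomes and knows the reward distributions only through samples. Often the outcome of interest is a total over many periods. This multi-period problem was formulated in [Yu and Nikolova, 2013]. That paper gives an upper bound on the sample complexity for the value-at-risk (V@R), and asks for lower bounds and for an extension from fixed sequences of arms to policies. We address both questions.

Controlling a tail of probability $\lambda$ over a single period takes at least of the order of $1/\lambda$ samples, since a smaller sample may miss that tail altogether. A total over many periods behaves differently, because it takes several rare events to move it far.

**Example 1.1** (Unseen failures). One arm always pays $1$. Another pays $0$ with probability $p$, and $1$ otherwise. Telling them apart takes about $1/p$ samples. Pulling the wrong arm $\tau$ times raises the V@R by more than $\varepsilon$ exactly when the probability of at least $k=\lfloor\varepsilon\rfloor+1$ failures exceeds $\lambda$. This happens once $p$ is of order $(k/\tau)\lambda^{1/k}$.

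The exponent $1/k$ drops at every integer value of $\varepsilon$. Our main result is that, for $\varepsilon\ge1$, this example and the cost of estimating the means account for the entire sample complexity, up to a constant factor. The result needs no density, no minimum probability mass, and no relaxation of the level $\lambda$. The next example shows the size of the effect.

**Example 1.2** (Redundancy for a reliable link). A sender transmits $\tau$ packets over channels with unknown erasure rates. For decoding to fail with probability at most $\lambda=10^{-12}$, the redundancy must cover the upper $\lambda$-quantile of the number of erasures. No amount of channel testing guarantees a selection of channels with the least possible quantile. Tolerating one, two, or three extra packets makes the $\lambda$-dependent factor in the testing effort $10^6$, $10^4$, or $10^3$.

Sections 2 and 3 describe the model and earlier work. Section 4 gives matching bounds for fixed sequences, and Section 5 treats policies. Section 6 lists open problems. The proofs are in the appendix.

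## 2 Problem formulation

There are $n\ge2$ arms. The rewards $X_t^i$ are independent, and their unknown distribution depends only on the arm $i$.

**Assumption 2.1** (Bounded rewards). Every reward lies in $[0,1]$.

We work with the losses $1-X^i_t$, and write $F_i(y)=\mathbb P(1-X_t^i>y)$ for their tail functions. If $S$ is the total loss over $\tau$ periods, let
$$Q_\lambda(S)=\min\{y:\mathbb P(S>y)\le\lambda\},\qquad A_\lambda(S)=\frac1\lambda\int_0^\lambda Q_u(S)\,\mathrm du .$$
The V@R and the average value-at-risk (AV@R) of the total reward, as defined in [Yu and Nikolova, 2013], are $Q_\lambda(S)-\tau$ and $A_\lambda(S)-\tau$.

The *risk error* of a sequence in $[n]^\tau$ is its risk minus the least risk of any such sequence. An algorithm, possibly randomized, receives $N$ samples per arm. On every instance satisfying Assumption 2.1, it must output a sequence with risk error at most $\varepsilon$, with probability at least $1-\delta$. The least $N$ for which this is possible is denoted by $N^V$ for the V@R and by $N^A$ for the AV@R.

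*Remark 1* (Notation). Throughout, $0<\lambda\le1/2$, $0<\delta\le1/8$, and $j=\lfloor\varepsilon\rfloor$. The symbol $\asymp$ means equality up to absolute constant factors.

## 3 Related work

PAC arm selection for expected rewards goes back to [Even-Dar *et al.*, 2002]. Our reductions from selection to testing are of the kind used in [Mannor and Tsitsiklis, 2004]. Single-period selection by quantiles and tail averages is studied in [Szörényi *et al.*, 2015; Agrawal *et al.*, 2021]; see [Tan *et al.*, 2022] for a survey.

The closest result is Theorem 5.2 of [Yu and Nikolova, 2013]. It assumes finitely many reward values, each with probability at least $\gamma$, and prescribes at least of the order of $\tau^2\varepsilon^{-2}(\tau\log n+\log\delta^{-1})$ samples per arm. The AV@R of a sum also appears in combinatorial semi-bandits [Shaarad and Dukkipati, 2021] and in Markov decision processes [Wang *et al.*, 2023; Chávez and Li, 2026]. The guarantees in these three papers involve a fixed power of $1/\lambda$. We know of no earlier bound for this problem in which the power depends on the tolerance.

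Several of our tools are borrowed. Stochastically dominating estimates are used for combinatorial bandits in [Chen *et al.*, 2016] and for auctions in [Guo *et al.*, 2019]. We use an interval comparison lemma of [Keller and Klein, 2019], and our Lemma C.1 is a variant of their relaxed log-concavity inequality. Redrawing a step at which a martingale jumps is an idea from coin flipping [Cleve and Impagliazzo, 1993]. The rule of switching arms after each loss is from [Robbins, 1952]. The main new ingredient is Proposition C.2, which shows that the errors due to rare and to common outcomes can share one tolerance without adding up.

## 4 Multi-period risk

### 4.1 Value-at-risk

The upper bounds use the algorithm of Figure 1, which optimizes against a pessimistic model of each arm. Pessimism lets us pay the estimation error only once. This matters because halving $\varepsilon$ would change the exponent of $\lambda$.

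> **Input:** $N$ samples per arm, and parameters $\sigma\in(0,1/10]$, $\beta\in(0,1/3]$.
>
> 1. Set $h=\sigma^2\beta^4/32$, and let $\widehat F_i$ be the empirical tail function of the losses of arm $i$.
> 2. Define a distribution on $[0,1]$ by the tail function
> $$G_i(y)=\min\Big\{1,\ \min_{s\in\{\sigma/4,\ \sigma\beta/4,\ \sigma\beta^2/4\}}\frac{s\widehat F_i(y)+h}{1-e^{-s}}\Big\},\qquad 0\le y<1 .$$
> 3. Output a sequence of least risk for the loss distributions $G_1,\dots,G_n$.

Figure 1: Pessimistic arm selection.

**Theorem 4.1** (V@R sample complexity). *Suppose that Assumption 2.1 holds. If $\varepsilon<1$, then $N^V=\infty$. If $1\le\varepsilon\le\tau/400$, then*
$$N^V\asymp\left(\frac{\tau^2}{\varepsilon^2}+\frac\tau\varepsilon\,\lambda^{-1/(j+1)}\right)\log\frac n\delta .$$
*The lower bounds hold already for rewards in $\{0,1\}$.*

*Remark 2* (Dependence on the horizon). For fixed $\lambda$ and $\delta$, the theorem saves a factor of order $\tau$ over the bound of Yu and Nikolova. Their minimum-mass assumption allows no further saving in this regime. Indeed, for $\lambda\ge e^{-\tau/8}$, we prove the first term of the lower bound with two reward values, each of probability at least $1/4$.

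*Remark 3* (Cost of risk aversion). The first term is what it costs to optimize the expected total reward. It dominates exactly when $\lambda\ge(\varepsilon/\tau)^{j+1}$. At all such levels, risk aversion costs only a constant factor.

### 4.2 Average value-at-risk

Averaging over levels makes the staircase continuous, with a steep drop just after each integer.

**Theorem 4.2** (AV@R sample complexity). *Suppose that Assumption 2.1 holds and that $2\le\varepsilon\le\tau/400$. Let $\theta=\varepsilon-j$. Then*
$$N^A\asymp\left(\frac{\tau^2}{\varepsilon^2}+\frac\tau\varepsilon\min\left\{\lambda^{-1/j},\ (\theta\lambda)^{-1/(j+1)}\right\}\right)\log\frac n\delta ,$$
*where the second entry of the minimum is infinite if $\theta=0$.*

*Remark 4* (Arm elimination). By Lemma A.1, an algorithm that collects its samples adaptively still needs, in expectation, a total of order $n$ times the parenthesized factor in either theorem. Elimination can therefore save at most the logarithm.

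## 5 From sequences to policies

Now let the algorithm output a *policy*, which chooses each arm, possibly at random, after seeing the rewards of the earlier periods. The V@R of the policy is evaluated with the initial samples held fixed. It is compared with the least V@R of any policy. Let $N^P$ denote the resulting sample complexity.

The benchmark is now stronger, but the same power of $\lambda$ suffices. We only replace Step 3 of Figure 1 by dynamic programming.

**Theorem 5.1** (Policy V@R PAC bound). *Suppose that Assumption 2.1 holds and that $\varepsilon\ge1$. Then, for an absolute constant $C$,*
$$N^P\le C\tau^4\lambda^{-1/(j+1)}\log(n/\delta).$$

A policy can also react to a failure that was absent from its samples. The next theorem measures this advantage for binary rewards. Let
$$\alpha=\max_{a\in\{1,\dots,\tau-j\}}\frac{a-m_a}{a\,(a+j-m_a)},\qquad\text{where } m_a=\left\lfloor\frac{a+j}n\right\rfloor .$$

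**Theorem 5.2** (Exact exponent for policies). *Suppose that the rewards lie in $\{0,1\}$. Fix $n$, $\tau$, $1\le\varepsilon\le\tau/400$, and $\delta<1/(2n)$. As $\lambda\to0$, the sample complexity for policies is $\Theta(\lambda^{-\alpha})$, with constants depending on the fixed parameters. Moreover:*

1. *If $n\ge j+2$, then $\alpha=1/(j+1)$. Otherwise $0<\alpha<1/(j+1)$.*
2. *For fixed $n$, as $j\to\infty$ with $\tau\ge400j$, we have $j\alpha\to(\sqrt n-1)/(\sqrt n+1)$.*

*Remark 5.* For $n\ge j+2$, the two theorems show that $1/(j+1)$ is the exact exponent for general bounded rewards as well. With two binary arms and $\varepsilon=1$, a fixed sequence needs $\Theta(\lambda^{-1/2})$ samples, whereas a policy needs $\Theta(\lambda^{-1/4})$.

## 6 Discussion

The tolerance, measured in units of the one-period reward range, sets the power of $1/\lambda$ in the sample complexity. For fixed sequences, our bounds match in all five parameters over the stated ranges. We have not optimized the constants, and we make no claim about the running time of Step 3.

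Three questions are left open. What is the exact dependence on $n$ and $\delta$ under adaptive sampling? What is the right power of $\tau$ in Theorem 5.1? What is the exponent for policies when $n\le j+1$ and the rewards are not binary?

## References

[Agrawal *et al.*, 2021] S. Agrawal, W. M. Koolen, and S. Juneja. Optimal best-arm identification methods for tail-risk measures. In *NeurIPS*, 2021.

[Chávez and Li, 2026] C. Chávez and Y. Li. Sample complexity for Markov decision processes and stochastic optimal control with static risk measures. arXiv:2604.04795, 2026.

[Chen *et al.*, 2016] W. Chen, W. Hu, F. Li, J. Li, Y. Liu, and P. Lu. Combinatorial multi-armed bandit with general reward functions. In *NIPS*, 2016.

[Cleve and Impagliazzo, 1993] R. Cleve and R. Impagliazzo. Martingales, collective coin flipping and discrete control processes. Manuscript, 1993.

[Even-Dar *et al.*, 2002] E. Even-Dar, S. Mannor, and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. In *COLT*, 2002.

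[Guo *et al.*, 2019] C. Guo, Z. Huang, and X. Zhang. Settling the sample complexity of single-parameter revenue maximization. In *STOC*, 2019.

[Keller and Klein, 2019] N. Keller and O. Klein. Biased halfspaces, noise sensitivity, and local Chernoff inequalities. *Discrete Analysis*, 2019. arXiv:1710.07429.

[Mannor and Tsitsiklis, 2004] S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 5:623–648, 2004.

[Robbins, 1952] H. Robbins. Some aspects of the sequential design of experiments. *Bull. Amer. Math. Soc.*, 58:527–535, 1952.

[Shaarad and Dukkipati, 2021] Shaarad A. R. and A. Dukkipati. Risk-aware algorithms for combinatorial semi-bandits. arXiv:2112.01141, 2021.

[Szörényi *et al.*, 2015] B. Szörényi, R. Busa-Fekete, P. Weng, and E. Hüllermeier. Qualitative multi-armed bandits: A quantile-based approach. In *ICML*, 2015.

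[Tan *et al.*, 2022] V. Y. F. Tan, Prashanth L. A., and K. Jagannathan. A survey of risk-aware multi-armed bandits. arXiv:2205.05843, 2022.

[Wang *et al.*, 2023] K. Wang, N. Kallus, and W. Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. In *ICML*, 2023.

[Yu and Nikolova, 2013] J. Y. Yu and E. Nikolova. Sample complexity of risk-averse bandit-arm selection. In *IJCAI*, 2013.

## Appendix

### A Lower bounds in Theorems 4.1 and 4.2

Let $\tau'=\lceil\tau/2\rceil$. Consider a sum of $\tau$ independent Bernoulli($p_0$) losses. Call a pair $p_0<p_1$ *hard* if changing $\tau'$ of the parameters to $p_1$ raises the risk by more than $\varepsilon$. Write $d=\mathrm{KL}(\mathrm{Ber}(p_0)\,\|\,\mathrm{Ber}(p_1))$.

**Lemma A.1.** *Given a hard pair, every correct algorithm has $N\ge\log(n/\delta)/(10d)$. A correct algorithm that samples adaptively takes at least $n/(256d)$ samples in expectation on some instance.*

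*Proof.* Let $\mathbb P_B$ refer to the instance in which the arms in $B$ have parameter $p_0$ and the others have $p_1$. Let $\iota$ be an arm used most often in the output. By hardness and monotonicity of the risk, $\mathbb P_{\{i\}}(\iota=i)\ge1-\delta$ for every $i$.

Some $i\in\{1,2\}$ has $\mathbb P_{\{1,2\}}(\iota\ne i)\ge1/2$. Since $\mathrm{KL}(\mathbb P_{\{1,2\}}\|\mathbb P_{\{i\}})=Nd$, data processing gives
$$Nd\ge\tfrac12\log\tfrac1{4\delta}\ge\tfrac16\log\tfrac1\delta\ge\tfrac12\log2 .$$
Also, some $i$ has $\mathbb P_\emptyset(\iota=i)\le1/n$, so $Nd=\mathrm{KL}(\mathbb P_{\{i\}}\|\mathbb P_\emptyset)\ge\frac78\log n-\log2$. Together these give $\log(n/\delta)\le(6+24/7)Nd\le 10Nd$.

Suppose that an adaptive algorithm takes $T$ samples in expectation under $\mathbb P_\emptyset$. At least $n/2$ arms have $\mathbb P_\emptyset(\iota=i)\le1/2$, and one of them is sampled at most $2T/n$ times in expectation. Consider the event that this arm $i$ is sampled at most $8T/n$ times and $\iota\ne i$. Its probability is at least $1/4$ under $\mathbb P_\emptyset$ and at most $1/8$ under $\mathbb P_{\{i\}}$. It depends on arm $i$ only through its first $\lfloor8T/n\rfloor$ samples. Pinsker's inequality gives $8Td/n\ge1/32$. ∎

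**V@R with $\varepsilon<1$.** Choose $p_0$ with $1-(1-p_0)^\tau=\lambda$. Then $Q_\lambda=0$, and increasing any parameter makes $Q_\lambda\ge1$. Thus every $p_1>p_0$ gives a hard pair, and $d\to0$ as $p_1\to p_0$.

From now on $1\le\varepsilon\le\tau/400$.

**The second term.** For an integer $k\le\tau/16$ and $0<u\le1/2$, we claim that
$$8ku^{1/k}/\tau\le p\le1/2\quad\Longrightarrow\quad\mathbb P(\mathrm{Bin}(\tau',p)\ge k)>u. \tag{1}$$
If $u^{1/k}\le1/2$, form $k$ disjoint blocks of at least $\tau/(4k)$ trials. Each contains a loss with probability at least $1-\exp(-2u^{1/k})>u^{1/k}$. Otherwise, the mean $\mu$ exceeds $2k$, and Chebyshev's inequality bounds the complementary probability by $\mu(1-p)/(\mu/2+1)^2<1/2$. This proves (1).

Take $p_0=0$, so that $d\le2p_1$ for $p_1\le1/2$. For the V@R, (1) shows that $p_1=8(j+1)\lambda^{1/(j+1)}/\tau$ gives a hard pair. For the AV@R, take
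$$p_1=\frac{8(j+1)}\tau\max\{\lambda^{1/j},(\theta\lambda)^{1/(j+1)}\}.$$
Then $S\sim\mathrm{Bin}(\tau',p_1)$ has $\mathbb P(S\ge j)>\lambda$ and $\mathbb P(S\ge j+1)>\theta\lambda$, so $A_\lambda(S)>j+\theta$. In both cases, Lemma A.1 gives the second term.

**The first term.** If $\lambda<e^{-\tau/8}$, then $\lambda^{-1/(j+1)}\ge\tau/(16\varepsilon)$, and in both theorems the first term is at most $16$ times the second. So assume $\lambda\ge e^{-\tau/8}$. Let $\Delta^*=50(j+1)/\tau\le1/4$. The pair $(1/2,\,1/2+\Delta^*)$ has $d\le3(\Delta^*)^2$, so it suffices to show that it is hard.

Let $S_\Delta$ be the sum with $\tau'$ parameters equal to $1/2+\Delta$ and the rest equal to $1/2$. Recall that $A_\lambda(S)$ is the maximum of $\mathbb E[S\mid B]$ over events of probability $\lambda$, allowing auxiliary randomness. Jensen's inequality and $\mathbb Ee^{S_0-\tau/2}\le e^{\tau/8}$ give
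$$\tau/4\le Q_\lambda(S_0)\le A_\lambda(S_0)\le\tau/2+\log(e^{\tau/8}/\lambda)\le3\tau/4 .$$

For the AV@R, take a maximizing event $B$ for $S_0$ that is symmetric in the coordinates. Given $B$, each coordinate is zero with probability at least $1/4$. We obtain $S_\Delta$ by independently turning each zero among $\tau'$ coordinates into a one with probability $2\Delta$. Hence $A_\lambda(S_{\Delta^*})\ge A_\lambda(S_0)+\Delta^*\tau/4>A_\lambda(S_0)+\varepsilon$.

For the V@R, suppose that $Q_\lambda(S_\Delta)$ equals an integer $y\in[\tau/4,7\tau/8]$ for all $\Delta$ in a subinterval of $[0,1/4]$. On that interval,
$$a(\Delta):=\mathbb P(S_\Delta\ge y)>\lambda\ge b(\Delta):=\mathbb P(S_\Delta\ge y+1).$$
If $L$ is a biased coordinate, differentiation gives
$$a'\ge\tau'\,\mathbb P(S_\Delta=y,L=1),\qquad b'\ge\tau'\,\mathbb P(S_\Delta=y,L=0).$$
On $\{S_\Delta=y\}$, each of the values $0$ and $1$ occupies at least $\tau/8$ coordinates. Exchanging two coordinates changes the probability of an outcome by a factor of at most $3$. So both displayed probabilities are at least $(a-b)/24$, and
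$$\left(\frac{a-\lambda}{a-b}\right)'=\frac{a'(\lambda-b)+b'(a-\lambda)}{(a-b)^2}\ge\frac\tau{48}.$$
The differentiated ratio lies in $(0,1]$, so the interval has length at most $48/\tau$. Applying this to $y=Q_\lambda(S_0),\dots,Q_\lambda(S_0)+j$ yields $Q_\lambda(S_{\Delta^*})\ge Q_\lambda(S_0)+j+1$. ∎

### B The pessimistic distributions

Define $w(v)=\beta^4+\min(v,\beta^3)+\beta\min(v,\beta)$.

**Lemma B.1.** *If $N\ge h^{-1}\log(12n/\delta)$, then with probability at least $1-\delta$,*
$$F_i(y)\le G_i(y)\le F_i(y)+\sigma w(F_i(y))\qquad\text{for all } i \text{ and all } y\in[0,1).$$

*Proof.* We first show that, for fixed $i$, real $s$, and any $h>0$,
$$\mathbb P\big(\exists y:\ s\widehat F_i(y)-(e^s-1)F_i(y)>h\big)\le2e^{-Nh}. \tag{2}$$
By the quantile transform, it suffices to treat the counting function $\Pi(v)$ of $N$ uniform points in $[0,1]$. If the number of points is instead Poisson($N$), then $\exp(s\Pi(v)-Nv(e^s-1))$ is a martingale, and the maximal inequality gives the bound $e^{-Nh}$. The event is increasing in the set of points for $s>0$, and decreasing for $s<0$. Since $N$ is a median of Poisson($N$), fixing the number of points costs at most a factor $2$.

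Apply (2) to each arm with $\pm s$, where $s=\sigma b/4$ and $b\in\{1,\beta,\beta^2\}$. Write $v=F_i(y)$. Outside the $6n$ exceptional events,
$$v\le\frac{s\widehat F_i(y)+h}{1-e^{-s}}\le e^sv+\frac{2h}{1-e^{-s}}\le v+\frac\sigma2\Big(bv+\frac{\beta^4}b\Big).$$
Use $b=1$ for $v\le\beta^3$, $b=\beta$ for $\beta^3<v\le\beta$, and $b=\beta^2$ for $v>\beta$. ∎

We represent the upper bound in this lemma by a change of measure. Put
$$\zeta=\sigma\beta^4,\qquad\eta=\sigma w(1)\le2\sigma\beta^2,\qquad r=1_{(0,\beta^3]}+\beta\,1_{(0,\beta]}.$$
Define two probability measures on $[0,1]$:

- $\nu$ has an atom $\zeta$ at $0$ and density $1+\sigma r$ on $(0,1-\eta]$;
- $\pi$ has an atom $\zeta/(1+\zeta)$ at $0$ and is otherwise uniform.

They satisfy
$$\nu\le(1+\zeta)(1+\sigma r)\,\pi. \tag{3}$$

Let $f_i(0)=1$ and $f_i(u)=\min\{y\ge0:F_i(y)\le u\}$ for $u>0$. For uniform $U$, the variable $f_i(U)$ has tail $F_i$. For $V\sim\nu$, the variable $f_i(V)$ has tail $\min\{1,F_i+\sigma w(F_i)\}$ on $[0,1)$. Given a sequence $i_1,\dots,i_\tau$, take independent copies and set
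$$S=\sum_tf_{i_t}(U_t),\qquad S^+=\sum_tf_{i_t}(V_t).$$
On the event of Lemma B.1, the total loss under the $G_i$ lies stochastically between $S$ and $S^+$, for every sequence. **The risk error of the algorithm is therefore at most the risk of $S^+$ minus the risk of $S$, evaluated at a truly optimal sequence.**

### C Upper bounds in Theorems 4.1 and 4.2

We use Lemma 3.1 of [Keller and Klein, 2019] in the following form. Let $Z$ be a finite sum of independent symmetric variables, each bounded by $1/2$ in absolute value, and let $\psi(t)=\mathbb P(t-\frac12<Z\le t+\frac12)$. Then $\psi(t)\le5\psi(s)$ whenever $0\le s\le t$.

By symmetry, $\psi(-t)$ is the left limit of $\psi$ at $t$. Hence
$$\psi(t)\le5\psi(s)\qquad\text{if }|s|\le t\ \text{ or }\ |s|<|t|. \tag{4}$$

**Lemma C.1.** *Let $S$ be a finite sum of independent variables in $[0,1]$. Put $T(y)=\mathbb P(S>y)$ and $g(y)=T(y)-T(y+1)$. For $y\le z$,*
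$$g(y)\,T(z+1)\le5g(z)\,T(y), \tag{5}$$
$$g(z)\,(1-T(y))\le5g(y). \tag{6}$$

*Proof.* The case $y=z$ is trivial, so let $y<z$. Take an independent copy of each summand, with sum $S'$, and let $\Sigma=S+S'$. Condition on the unordered pairs formed by each summand and its copy. Then $\Sigma$ is fixed, and (4) applies to $Z=S-\Sigma/2$. The intervals $I=(y,y+1]$ and $I'=(z,z+1]$ for $S$ correspond to the centers $y+\frac12-\frac\Sigma2$ and $z+\frac12-\frac\Sigma2$.

If $\Sigma>y+z+1$, the second center is strictly closer to zero. Therefore
$$\mathbb P(S\in I,\,S'>z+1)\le\mathbb P(S\in I,\,\Sigma>y+z+1)\le5\,\mathbb P(S\in I',\,\Sigma>y+z+1)\le5\,\mathbb P(S\in I',\,S'>y).$$
This is (5). If $\Sigma\le y+z+1$, the second center is at least the absolute value of the first. Therefore
$$\mathbb P(S\in I',\,S'\le y)\le\mathbb P(S\in I',\,\Sigma\le y+z+1)\le5\,\mathbb P(S\in I),$$
which is (6). ∎

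**Proposition C.2** (Quantile stability). *Suppose that $\sigma=10^{-4}$, $\beta\le1/3$, $\lambda\le1/2$, and that an integer $j\ge1$ satisfies*
$$\tau\beta^2\le j\qquad\text{and}\qquad\tau\beta^4\le j\lambda^{1/(j+1)}.$$
*Then $Q_\lambda(S^+)\le Q_\lambda(S)+j$ for every sequence of arms.*

*Proof.* We may assume $j\le\tau$. Let $T,g$ refer to $S$ and $T^+,g^+$ to $S^+$. Put $x=Q_\lambda(S)$. We must show that $T^+(x+j)\le\lambda$.

**Case 1: slow decay, $g(x)<T(x+1)/10$.** Replace each summand of $S^+$ by $0$, independently with probability $\eta$. Likewise, replace each summand of $S$ by $1$ with probability $\eta$. The first resulting sum is stochastically smaller than the second, because $(1-\eta)(F_i+\eta)\le(1-\eta)F_i+\eta$. Hence $S^+-D$ is stochastically smaller than $S+D$, where $D\sim\mathrm{Bin}(\tau,\eta)$ is independent of $S$ and $S^+$.

Take an independent $J\sim\mathrm{Bin}(j,1/2)$ and set $W=J-D$. Compare the two tails at $x+J$. Since $J+D$ is distributed as $j-W$,
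$$\mathbb E\,T^+(x+j-W)\le\mathbb E\,T(x+W). \tag{7}$$
As $\tau\eta\le2\sigma j$, we have $\mathbb E\,100^{-W}\le(0.505\,e^{198\sigma})^j\le3/4$. Thus
$$\mathbb P(W\ge1)\ge1/4,\qquad\mathbb P(W\le-k)\le100^{-k}\quad(k\ge1).$$

By (5) with $z=x$, every $y\le x$ has $g(y)\le T(y)/2$, that is, $T(y)\le2T(y+1)$. So $T(x-k)\le2^{k+1}T(x+1)$, and (5) again gives $g(x-k)\le10\cdot2^kg(x)$. The right side of (7) is therefore at most
$$T(x)-\tfrac14g(x)+\sum_{k\ge1}100^{-k}g(x-k)\le T(x)-\big(\tfrac14-\tfrac{10}{49}\big)g(x)\le\lambda .$$

Put $y=x+j$, and suppose that $T^+(y)>\lambda$. The left side of (7) is at least
$$T^+(y)+\tfrac14g^+(y-1)-\sum_{k\ge1}100^{-k}g^+(y+k-1). \tag{8}$$
If $T^+(y-1)\le3/4$, then (6) bounds the sum by $\frac{20}{99}g^+(y-1)$, so (8) exceeds $\lambda$. If $T^+(y-1)>3/4$, bound the sum by $1/100$. Then (8) is at least
$$\tfrac34T^+(y)+\tfrac14T^+(y-1)-\tfrac1{100}>\tfrac34\lambda+\tfrac3{16}-\tfrac1{100}>\lambda .$$
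Both alternatives contradict (7).

**Case 2: fast decay, $g(x)\ge T(x+1)/10$.** With $\kappa=55/56$, we have $T(x+k)\le\lambda\kappa^k$ for all integers $k\ge0$. This is trivial if $T(x)=0$. Otherwise, $g(x)\ge T(x)/11$, and (5) with $y=x$ gives $T(z+1)\le55g(z)$ for all $z\ge x$, which implies the claim.

Let $B=\{u\in[0,1]^\tau:\sum_tf_{i_t}(u_t)>x+j\}$. Under $\pi^\tau$, this sum is stochastically at most $S+D_0$, with an independent $D_0\sim\mathrm{Bin}(\tau,\zeta)$. Since $\tau\zeta\le\sigma j\lambda^{1/(j+1)}$,
$$\pi^\tau(B)\le\lambda\,\mathbb E\kappa^{j-D_0}+\mathbb P(D_0>j)\le\lambda(\kappa e^\sigma)^j+\lambda(e\sigma)^{j+1}\le\lambda e^{-j/60}. \tag{9}$$

We pass from $\pi$ to $\nu$ by Hölder's inequality with exponent $m=\log(1/\beta)/(2\sigma)\ge1/(2\sigma)$. The function $(1+\sigma r)^m$ is at most $1/\beta$ on $(0,\beta^3]$, at most $1+2\sigma m\beta$ on $(\beta^3,\beta]$, and equal to $1$ elsewhere. Hence
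$$\Big(\int(1+\sigma r)^m\,\mathrm d\pi\Big)^{\tau/m}\le\exp\big(\tau\beta^2(1/m+2\sigma)\big)\le e^{4\sigma j}.$$
Also, $(1+\zeta)^\tau\le e^{\sigma j}$. Finally, $j\le\tau$ implies $\lambda\ge\beta^{4(j+1)}$, so $\lambda^{-1/m}\le e^{16\sigma j}$. By (3) and (9),
$$T^+(x+j)=\nu^\tau(B)\le e^{5\sigma j}\big(\lambda e^{-j/60}\big)^{1-1/m}\le\lambda e^{(22\sigma-1/60)j}\le\lambda .\qquad∎$$

*Proof of the upper bound in Theorem 4.1.* Take $\sigma=10^{-4}$ and
$$\beta^4=\min\{(j/\tau)^2,\ (j/\tau)\lambda^{1/(j+1)}\}.$$
Then $\beta\le1/20$. By Appendix B and Proposition C.2, $O(\beta^{-4}\log(n/\delta))$ samples per arm give risk error at most $j$. Since $\varepsilon/2\le j\le\varepsilon$, this is the stated bound. ∎

*Proof of the upper bound in Theorem 4.2.* Let $1\le k\le j$ be an integer and $0<\phi\le1$. Take $\sigma=10^{-4}$ and
$$\beta^4=\min\Big\{\frac{k^2}{\tau^2},\ \frac k{2\tau}(\phi\lambda)^{1/(k+1)}\Big\}.$$
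For integers $l\ge k$, put $u_l=(\tau\beta^4/k)^{l+1}\le2^{-l-1}\phi\lambda$. Proposition C.2 gives $Q_u(S^+)-Q_u(S)\le l$ for $u_l\le u\le\lambda$. Integrating over $u$,
$$A_\lambda(S^+)-A_\lambda(S)\le k+\frac1\lambda\sum_{l\ge k}u_l\le k+\phi .$$
Use $(k,\phi)=(j-1,1)$ or, if $\theta>0$ and it needs fewer samples, $(k,\phi)=(j,\theta)$. ∎

### D Proofs for policies

*Proof of Theorem 5.1.* For loss distributions $F=(F_i)$, define
$$R_0^F(y)=1_{[y<0]},\qquad R^F_{t+1}(y)=\min_i\mathbb E_{L\sim F_i}R^F_t(y-L).$$
These functions are nonincreasing and right-continuous. By backward induction, $R^F_\tau(y)$ is the least probability that the total loss exceeds $y$, and a deterministic policy attains it. Observing additional randomness that is independent of future losses does not help. The optimal quantile is thus $x=\min\{y:R_\tau^F(y)\le\lambda\}$.

Take $\sigma=1/(50\tau^2)$ and $\beta^4=\lambda^{1/(j+1)}/81$, which gives the stated sample size in Lemma B.1. Work on the event of that lemma. Output the policy given by the recursion for $G$, started from $x^G=\min\{y:R^G_\tau(y)\le\lambda\}$. Since $F_i\le G_i$, induction shows that its true loss exceeds $x^G$ with probability at most $\lambda$.

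It remains to prove $x^G\le x+j$. By monotonicity, it suffices to consider losses $f_i(V_t)$ with $V_t\sim\nu$, and to construct a policy that observes $V_t$ after period $t$ and exceeds $x+j$ with probability at most $\lambda$.

View the optimal policy for $F$ and $x$ as a function of inputs $u_1,u_2,\dots$, where pulling arm $i$ at time $t$ gives the simulated loss $f_i(u_t)$. Let $M_t$ be the probability that its simulated total exceeds $x$, given the first $t$ inputs, when the remaining inputs are uniform. Then $M_0\le\lambda\le1/2$. Call time $t$ *critical* if $M_t-M_{t-1}\ge1/(2\tau)$. Every run that exceeds $x$ has a critical time.

Follow this policy with inputs $u_t=V_t$, but substitute a fresh uniform input in two situations:

- (a) $V_t=0$;
- (b) $V_t\ne0$, no substitution has been made yet, and $V_t$ would make $t$ critical.

Each substitution adds at most $1$ to the difference between the real and simulated totals.

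First let the $V_t$ have law $\pi$, and let $q$ be the probability that (b) occurs. Rule (a) alone would make the inputs independent and uniform. Rule (b) replaces an increment of $M_t$ of at least $1/(2\tau)$ by one of mean zero. Hence $\mathbb EM_\tau\le M_0-q/(2\tau)$. Considering runs with no zero among the $V_t$ gives $q\ge(1-\tau\zeta)M_0\ge M_0/2$.

As $j\ge1$, making more than $j$ substitutions requires either more than $j$ zeros, or (b) followed by a zero. Since $\tau\zeta\le\lambda^{1/(j+1)}/(100\tau)$, the real total exceeds $x+j$ with probability at most
$$M_0-\frac q{2\tau}+q\tau\zeta+(\tau\zeta)^{j+1}\le M_0\Big(1-\frac{0.245}\tau\Big)+\frac\lambda{100\tau}\le\lambda\Big(1-\frac1{5\tau}\Big).$$
By (3), passing from $\pi^\tau$ to $\nu^\tau$ multiplies this probability by at most $e^{3\sigma\tau}=e^{0.06/\tau}$. The result is at most $\lambda$. ∎

*Proof of Theorem 5.2.* We begin with the properties of $\alpha$. Taking $a=3j$ shows that $\alpha>0$. A positive term in its definition has $a-m_a\ge1$, and so is at most $1/(j+1)$. Equality holds only if $a=1$ and $m_1=0$, that is, $n\ge j+2$. This proves item 1.

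For item 2, put $z=a/j$. Positive terms have $z\ge1/(n-1)-O(1/j)$. Uniformly in this range, $j$ times the term equals
$$\frac1{n-1}\Big(\frac n{z+1}-\frac1z\Big)+O(1/j).$$
The main expression is maximized at $z=1/(\sqrt n-1)<3$, where it equals $(\sqrt n-1)/(\sqrt n+1)$.

Now let $p_i$ be the loss probabilities and $p_*=\min_ip_i$. Under any policy, the total loss stochastically dominates $\mathrm{Bin}(\tau,p_*)$. The optimal quantile is therefore $Q^*=Q_\lambda(\mathrm{Bin}(\tau,p_*))$.

**Upper bound.** Put $h=2^{-\tau}\lambda^\alpha/36$ and $N=\lceil h^{-1}\log(4n/\delta)\rceil$. By (2) with $s=\pm1$, with probability at least $1-\delta$, all empirical rates satisfy $p_i/2-h\le\widehat p_i\le2p_i+h$. Retain the arms with $\widehat p_i\le4\min_l\widehat p_l+5h$. A best arm is retained, and every retained arm has $p_i\le16p_*+20h$. Order the retained arms cyclically, and move to the next one after each loss.

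Let $a=Q^*+1$ and $k=a+j$. We must show that the total loss satisfies $\mathbb P(S\ge k)\le\lambda$, and may assume $k\le\tau$. We have $p_*^a\le\mathbb P(\mathrm{Bin}(\tau,p_*)\ge a)\le\lambda$. At least $m_a$ of the first $k$ losses occur on the best arm. A union bound over the times of these $k$ losses gives
$$\mathbb P(S\ge k)\le2^\tau p_*^{m_a}\big(36\max(p_*,h)\big)^{k-m_a}.$$
If $p_*\ge h$, this is at most $72^\tau p_*^{a+1}\le72^\tau\lambda^{1+1/\tau}$, which is at most $\lambda$ for small $\lambda$. If $p_*<h$, it is at most $\lambda^{m_a/a+\alpha(k-m_a)}\le\lambda$, by the definition of $\alpha$.

**Lower bound.** Let $a$ attain $\alpha$, and put $k=a+j$ and $m=m_a$. Set
$$p_*=\lambda^{1/a}/\tau,\qquad p=2n\tau^\tau\lambda^\alpha .$$
Since $0<\alpha<1/a$, we have $p_*<p<1$ for small $\lambda$. In instance $i$, arm $i$ has loss probability $p_*$ and all other arms have $p$. Then $Q^*\le a-1$, because $\mathbb P(\mathrm{Bin}(\tau,p_*)\ge a)\le(\tau p_*)^a=\lambda$.

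Feed a policy $k$ consecutive losses. Some arm is pulled at most $m$ times in these periods. Call arm $i$ *neglected* if this happens to $i$ with probability at least $1/n$ over the policy's own randomness. Every policy neglects some arm. If it neglects $i$, then in instance $i$,
$$\mathbb P(S\ge k)\ge\frac1n\,p_*^mp^{k-m}\ge2\lambda^{m/a+\alpha(k-m)}=2\lambda .$$
Its risk error is then at least $k-(a-1)=j+1>\varepsilon$.

Consider the algorithm's output on samples containing no loss. There is an arm $i$ that this output neglects with probability at least $1/n$. If $N\le1/(2np)$, then in instance $i$ the samples contain no loss with probability at least $1/2$. The algorithm then fails with probability at least $1/(2n)>\delta$. Hence $N>1/(2np)=\Omega(\lambda^{-\alpha})$. ∎
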